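# Efficient inference for projected empirical-stratum treatment effects beyond the $n^{-1/4}$ nuisance rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical stratification describes how a treatment effect varies with the baseline-predicted value of a post-treatment variable (PV). The efficient estimator of Cheng, Wang and Zhang (2026) for the projected empirical-stratum treatment effect (ETE) curve needs this prediction to converge faster than $n^{-1/4}$ in $L_2$. This paper obtains the same efficient limit with the rate conditions stated in the weaker box norm, which is small whenever the errors of two independently trained fits are nearly orthogonal. The prediction itself need only converge faster than $n^{-1/(2s)}$ in $L_s$ when the working model and score have $s$ derivatives, and arbitrarily slowly when both are polynomial. We also develop a stacking procedure that gives efficient inference from a library in which no learner need be consistent. We prove that the box-norm terms are minimax sharp, that no weaker spectral measure of error can replace them, and that the $L_s$ term is sharp up to a logarithmic factor. Finally, we identify a necessary product condition missing from the original theorem.

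## 1 Introduction

### 1.1 Motivation and research questions

Investigators often ask whether a treatment works differently for people who are likely to comply with it or to suffer an intercurrent event. Cheng, Wang and Zhang (2026), henceforth CWZ, formalize this question by stratifying individuals on a score built from baseline predictions of the PV. They project the resulting ETE curve onto a working model and estimate the projection with its efficient influence function (EIF). Their main result, Theorem 2, asserts efficiency under product-rate conditions and an $o_{\mathbb P}(n^{-1/4})$ rate for the PV regression.

Conditions of this kind are standard in double machine learning (Chernozhukov et al., 2018). First-order debiasing has also been developed for generated regressors (Escanciano and Pérez-Izquierdo, 2023; Wu et al., 2026). For related functionals, it is optimal when only the $L_2$ errors of the nuisance estimates are known (Balakrishnan, Kennedy and Wasserman, 2023). The rate requirement is demanding, however. It already fails for Lipschitz regression on three covariates, where the minimax rate is $n^{-1/5}$ (Stone, 1982).

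Several approaches relax it by using more information. Higher-order influence functions use a dictionary that approximates the nuisance errors (Robins et al., 2008; Liu et al., 2017; Zhang, Liu and Zhang, 2026). Gu et al. (2026) and Gu (2026) separate the approximation error of a function class from its stochastic error in partially linear and related models.

Closest to our work is double cross-fitting, which trains two nuisance functions on separate samples (Newey and Robins, 2018). For the expected conditional covariance, McClean et al. (2024) analyze it for generic learners through their biases and covariances. That argument relies on a bilinear remainder. The EIF of the projected ETE is a nonlinear function of a single estimated score, so separating the nuisance functions leaves the squared score error in place. We therefore ask which measure of a learner's error limits inference on the projected ETE curve.

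### 1.2 Our contributions

This paper makes three contributions. First, Theorem 1 gives the conclusion of CWZ's theorem under box-norm conditions, for general learners, covariate distributions and possibly misspecified working models. The estimator solves a fixed linear combination of the original estimating equations and requires no further derivatives. Second, Theorem 2 gives a data-adaptive way to meet these conditions with stable learners. Third, Theorem 3 gives lower bounds for all terms in the remainder. They apply to every estimator, including those that know and can rerun the learning algorithms.

Several ingredients are borrowed. Our linear combination is the classical polarization formula (Ramshaw, 1989), which is also a generalized jackknife (Schucany, Gray and Owen, 1971). Koltchinskii (2022) and Koltchinskii and Li (2023) use jackknife combinations and independent copies to debias smooth functionals of high-dimensional parameters. The box norm is familiar from the theory of quasirandomness (Gowers, 2006). For a linear working model and linear score, our upper bound descends directly from double cross-fitting. To our knowledge, the nonlinear black-box theorem, the stacking guarantee and the spectral lower bound are new. All proofs are in the Supplementary material.

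## 2 The empirical stratification framework

### 2.1 Preliminaries

We observe $n$ independent copies of $O=(X,Z,M,Y)$, consisting of covariates, a binary treatment, a PV and an outcome. For $a\in\{0,1\}$, let

$$\pi_a(X)=\mathbb P(Z=a\mid X),\qquad h_a(X)=\mathbb E[M\mid Z=a,X],\qquad \mu_a(X)=\mathbb E[Y\mid Z=a,X].$$

Write $\alpha=(\alpha_1,\alpha_0)=(1/\pi_1,1/\pi_0)$ and $h=(h_1,h_0)$. The empirical score is $\tau(X)=r\{h(X)\}$ for a known map $r$. Positive constants $c$ and $C$ do not depend on $n$.

**Assumption 1 (Identification and boundedness).** Observed and potential values agree under the treatment received, and treatment is ignorable given $X$. Moreover, $\pi_a\ge c_\pi>0$, the functions $h_a,\mu_a$ are bounded, and $\mathbb E(M^2+Y^2)<\infty$.

For an arm $z$, the parameter $\beta_z^*\in\mathbb R^q$ indexes the least-squares projection of $\mathbb E[Y(z)\mid\tau(X)=t]$ onto a working model $\eta_z(t;\beta)$. The target curve is

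$$\mathrm{projETE}(t)=\eta_1(t;\beta_1^*)-\eta_0(t;\beta_0^*).$$

We fix $z$ and omit it from $\mu_z$, $\eta_z$ and $\beta_z^*$. For $y=(y_1,y_0)$, put

$$u_\beta(y)=\partial_\beta\eta\{r(y);\beta\},\qquad v_\beta(y)=u_\beta(y)\,\eta\{r(y);\beta\}.$$

Then $\beta^*$ solves $\Psi(\beta):=\mathbb E[u_\beta(h)\mu-v_\beta(h)]=0$. Let $\mathcal H$ be a compact rectangle containing the values of $h$ and its estimates, and let $\mathcal N$ be a closed ball centered at $\beta^*$.

**Assumption 2 (Smoothness).**

(i) $\nabla r$ is Lipschitz on $\mathcal H$, and $\partial_t\eta$, $\partial_\beta\eta$, $\partial_t\partial_\beta\eta$, $\partial_\beta^2\eta$ are Lipschitz on $r(\mathcal H)\times\mathcal N$.

(ii) $\beta^*$ is the only zero of $\Psi$ in $\mathcal N$, and $H=-\partial_\beta\Psi(\beta^*)$ is nonsingular.

(iii) For some $s\ge2$, $u_{\beta^*}$ and $v_{\beta^*}$ belong to $C^s(\mathcal H)$. That is, their derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$.

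Part (i) is CWZ's smoothness condition, stated on a set that also contains the estimates. It implies (iii) with $s=2$. Their linear and exponential working models, combined with any of their three scores, satisfy (iii) for every $s$.

### 2.2 The EIF and the existing rate conditions

By Proposition 2 of CWZ, the EIF of $\beta^*$ is $\psi=H^{-1}\Omega(O;\beta^*,\alpha,h,\mu)$, where

$$
\begin{aligned}
\Omega(O;\beta,\alpha,h,\mu)={}&u_\beta(h)\mu-v_\beta(h)+\mathbb I(Z=z)\alpha_z u_\beta(h)(Y-\mu)\\
&+\sum_{a=0}^1\mathbb I(Z=a)\alpha_a\{\partial_a u_\beta(h)\mu-\partial_a v_\beta(h)\}(M-h_a).
\end{aligned}
$$

Here $\partial_a=\partial/\partial y_a$, and nuisance functions are evaluated at $X$. Let $d_\pi,d_h,d_\mu\to0$ be deterministic $L_2$ convergence rates of their estimates. CWZ require $d_\pi d_\mu$, $d_\pi d_h$ and $d_h^2$ to be $o(n^{-1/2})$.

**Remark 1 (A missing product condition).** The product $d_hd_\mu$ must also be controlled. Let $X$ be a random sign, $\pi_1=1/2$, $\tau=h_1=X/2$ and $\mu_1=0$, with a linear working model. Take

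$$\widehat\pi=\pi,\qquad \widehat h=(1+n^{-1/3})h,\qquad \widehat\mu_1=n^{-1/12}X.$$

The printed conditions of CWZ hold. Yet at $\beta^*=0$, the estimating function has mean $(0,-n^{-5/12}/2)^\top$. The equation is affine in $\beta$ and $H=\mathrm{diag}(1,1/4)$, so the estimated slope is $-2n^{-5/12}\{1+o_{\mathbb P}(1)\}$, which is not $\sqrt n$-consistent. We therefore compare with the repaired condition

$$(d_\pi+d_h)(d_\mu+d_h)=o(n^{-1/2}).\tag{1}$$

### 2.3 A weaker measure of nuisance error

A *learner* is a measurable rule that maps a training sample to a function of $x$. Throughout, learner outputs are bounded by a constant.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\mathbb P_X)$. For a random function $\delta$, such as a learner's error, and an independent copy $\delta'$, define

$$\|\delta\|_p=\Big(\mathbb E\int|\delta|^p\,d\mathbb P_X\Big)^{1/p},\qquad \|\delta\|_\square=\big(\mathbb E\langle\delta,\delta'\rangle^2\big)^{1/4}.$$

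For vectors, we sum these norms over coordinates. Let $\mathcal R_\delta$ denote both the kernel $\mathbb E[\delta(x)\delta(x')]$ and its integral operator.

**Proposition 1 (Properties of the box norm).**

(i) *$\|\cdot\|_\square$ is a norm. If $\lambda_j$ are the eigenvalues of $\mathcal R_\delta$, then*

$$\|\delta\|_\square^2=\Big(\sum_j\lambda_j^2\Big)^{1/2}\le\sum_j\lambda_j=\|\delta\|_2^2.$$

(ii) *If $\delta_1,\delta_2,f$ are independent random functions and $|f|\le A$, then*

$$\big(\mathbb E\langle\delta_1,f\delta_2\rangle^2\big)^{1/2}\le A\|\delta_1\|_\square\|\delta_2\|_\square,\qquad \|f\delta_1\|_\square\le A\|\delta_1\|_\square.$$

(iii) *Let $\widehat g$ be trained on $m$ observations, and let $\widehat g^{(i)}$ be the fit after replacing observation $i$ by an independent copy. If*

$$\max_i\mathbb E\Big(\int|\widehat g-\widehat g^{(i)}|\,d\mathbb P_X\Big)^2\le Cm^{-2},\tag{2}$$

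*then $\|\widehat g-\mathbb E\widehat g\|_\square=O(m^{-1/4})$.*

By part (i), an error spread evenly over $k$ directions is smaller in box norm than in $L_2$ by the factor $k^{-1/4}$. Part (iii) gives a sufficient stability condition that does not require consistency.

## 3 Polarized estimation of the projected ETE curve

### 3.1 The polarized estimating equation

Fix an integer $K\ge\lceil s\rceil-1$. Given points $y^1,\dots,y^K$, write $\bar y_S$ for their average over $S\subseteq\{1,\dots,K\}$, and define

$$\mathrm{Pol}\,f(y^1,\dots,y^K)=\frac1{K!}\sum_{S\ne\emptyset}(-1)^{K-|S|}|S|^K f(\bar y_S).$$

For $K=2$, this is $2f\{(y^1+y^2)/2\}-\{f(y^1)+f(y^2)\}/2$. In a Taylor expansion, polarization replaces powers of one error by products of errors from different fits. We estimate $\beta^*$ as follows.

1. Split the sample into $L=K+3$ folds of size $m=\lfloor n/L\rfloor$, discarding any remainder. Fold indices are taken modulo $L$.

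2. For each fold $l$, train $\widehat\alpha$ on fold $l+1$ and $\widehat\mu$ on fold $l+2$. Train the same PV learner separately on folds $l+3,\dots,l+K+2$ to obtain $\widehat h^1,\dots,\widehat h^K$.

3. Let $\widehat\Omega_l(O;\beta)$ be the polarization of $y\mapsto\Omega(O;\beta,\widehat\alpha,y,\widehat\mu)$ at $\widehat h^1(X),\dots,\widehat h^K(X)$. With $\mathbb P_l$ denoting the average over fold $l$, let $\widehat\beta\in\mathcal N$ solve

$$\widehat\Psi(\beta):=L^{-1}\sum_l\mathbb P_l\widehat\Omega_l(\beta)=0.$$

4. Let $\widehat H$ be the cross-fitted average of $(\partial_\beta\eta)^{\otimes2}-(\widehat\mu-\eta)\partial_\beta^2\eta$ at $\{r(\widehat h^1),\widehat\beta\}$, where $b^{\otimes2}=bb^\top$. On fold $l$, put $\widehat\psi=\widehat H^{-1}\widehat\Omega_l(\widehat\beta)$. Let $\widehat\Sigma$ be the average of $\widehat\psi^{\otimes2}$ over all folds.

### 3.2 The estimator and its asymptotic property

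For learners trained on $m$ observations, write $e_\alpha=\|\widehat\alpha-\alpha\|_\square$, $e_h=\|\widehat h-h\|_\square$ and $e_\mu=\|\widehat\mu-\mu\|_\square$. Define

$$R_n=(e_\alpha+e_h)(e_\mu+e_h)+\|\widehat h-h\|_s^s.\tag{3}$$

The last term is omitted if $u_{\beta^*}$ and $v_{\beta^*}$ are polynomials of degree at most $K$.

**Theorem 1 (Efficiency under box-norm rates).** *Suppose that Assumptions 1–2 hold and that the three nuisance errors tend to zero in $\|\cdot\|_2$. Then $\widehat\beta$ exists with probability tending to one,*

$$\widehat\beta-\beta^*=\frac1n\sum_{i=1}^n\psi(O_i)+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2}),$$

*and $\widehat\Sigma\to\Sigma:=\mathbb E\psi^{\otimes2}$ in probability. In particular, if $R_n=o(n^{-1/2})$, then*

$$\sqrt n(\widehat\beta-\beta^*)\xrightarrow{d}N(0,\Sigma).$$

*The conditions may be checked after modifying the fits on training samples of vanishing probability.*

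Theorem 1 applies whenever (1) holds and $\widehat\pi$ is bounded away from zero and one. To see this, take $s=2$, $K=1$ and $\widehat\alpha_a=1/\widehat\pi_a$. Replace a fit by the truth whenever its error exceeds its rate by a sufficiently slowly diverging factor, and apply Proposition 1(i). Table 1 shows the further gains from smoothness.

**Table 1.** Conditions for efficient inference.

| Result | $K$ | Required size of $\widehat h-h$ | Norm in the product condition |
|---|---|---|---|
| CWZ, repaired | – | $o(n^{-1/4})$ in $L_2$ | $L_2$ |
| Theorem 1, $s=2$ | 1 | $o(n^{-1/4})$ in $L_2$ | box |
| Theorem 1, general $s$ | $\lceil s\rceil-1$ | $o(n^{-1/(2s)})$ in $L_s$ | box |
| Theorem 1, linear model and score | 2 | $o(1)$ in $L_2$ | box |

The last row covers the specification used in both applications of CWZ. The gain requires changing the estimator. With $\tau=h_1$ and known $\pi$ and $\mu$, the slope component of the unpolarized equation has bias equal to the true slope times $\int(\widehat h_1-h_1)^2d\mathbb P_X$.

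### 3.3 Inference on the projected ETE curve

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold for both arms with $R_n=o(n^{-1/2})$. For fixed $t\in r(\mathcal H)$,*

$$\sqrt n\{\eta_1(t;\widehat\beta_1)-\eta_0(t;\widehat\beta_0)-\mathrm{projETE}(t)\}\xrightarrow{d}N\{0,\sigma^2(t)\},$$

*where $\sigma^2(t)=\mathbb E\{\partial_\beta\eta_1(t;\beta_1^*)^\top\psi_1-\partial_\beta\eta_0(t;\beta_0^*)^\top\psi_0\}^2$. The sample analogue of $\sigma^2(t)$ is consistent.*

Wald intervals therefore take their usual form.

### 3.4 Data-adaptive nuisance estimation

The box norm discounts variance but not bias, so learners should not be tuned for prediction error. We modify the super learner (van der Laan, Polley and Hubbard, 2007) by replacing the squared residual with a product of residuals from independent fits. Such products were used to estimate noise variances by Liitiäinen, Corona and Lendasse (2008).

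Write each $g\in\{h_1,h_0,\mu,\pi_1\}$ as $\mathbb E[V\mid X,D=1]$. Here $V$ is the relevant response and $D$ indicates the relevant arm, with $D=1$ for $\pi_1$. Take a library of $J$ learners, a constant $B\ge1$, and weights in

$$\mathcal W=\Big\{w:\sum_jw_j=1,\ \sum_j|w_j|\le B\Big\}.$$

Set $N=\lceil n^\kappa\rceil$ and $m_0=\lfloor m/(4KN)\rfloor$. Within a training fold, proceed as follows.

1. Average each candidate over $N$ disjoint blocks of size $m_0$. Do this three times on disjoint data, obtaining $\bar g_j,\bar g_j',\bar g_j''$.

2. On $Nm_0$ further observations, choose $\widehat w\in\mathcal W$ to minimize the average of
$$D\Big(V-\sum_jw_j\bar g_j\Big)\Big(V-\sum_jw_j\bar g_j'\Big).$$

3. Output $\sum_j\widehat w_j\bar g_j''$.

For the treatment probability, run these steps $K$ times on disjoint data, and put $\widehat\pi_0=1-\widehat\pi_1$. With an infinitely differentiable $\phi:\mathbb R\to\mathbb R$ that equals $1/p$ for $p\in[c_\pi,1]$, set

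$$\widehat\alpha_a=\mathrm{Pol}\,\phi(\widehat\pi_a^1,\dots,\widehat\pi_a^K).\tag{4}$$

**Theorem 2 (Efficiency from possibly inconsistent learners).** *Suppose that Assumptions 1–2 hold and that $M$ and $Y$ have bounded variances given $(X,Z)$. Let $1/s<\kappa<1$ and $J^4=o(N)$. For each $g$, suppose that the candidates $\widehat g_j$ trained on $m_0$ observations satisfy*

(i) $\max_j\|\widehat g_j-\mathbb E\widehat g_j\|_\square=O(m_0^{-1/4})$,

(ii) $\min_{w\in\mathcal W}\|\sum_jw_j\mathbb E\widehat g_j-g\|_2=o(n^{-1/4})$.

*Then the stacked learners satisfy the conditions of Theorem 1 with $R_n=o(n^{-1/2})$.*

Condition (i) follows from (2). For stable learners, the only accuracy requirement is thus that some unknown combination has small bias. When the working model and score are infinitely differentiable, $\kappa$ can be arbitrarily small.

## 4 Optimality of the rate conditions

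Take $z=1$ and a linear working model, and keep $m=\lfloor n/L\rfloor$. We say that a class $\mathcal P$ of distributions has *minimax error at least of order $\Delta$* if

$$\inf_{\widetilde\beta}\sup_{\mathbb P\in\mathcal P}\mathbb P\{|\widetilde\beta-\beta^*(\mathbb P)|\ge c\Delta\}\ge c,$$

where $c$ depends only on $L$ and $s$. The infimum is over all estimators based on the $n$ observations. In every class below, $M,Y\in\{-1,1\}$, $\pi_a\ge1/4$, and the smallest eigenvalue of $H$ is bounded away from zero.

**Theorem 3 (Lower bounds).** *For all sufficiently large $n$, there are learners and classes of distributions with the following properties.*

(a) *Let $\tau=h_1$, and let $\bar e_\alpha,\bar e_h,\bar e_\mu\in[0,1]$ be arbitrary. Throughout the class, the respective errors are bounded by these numbers, both in box norm and pointwise. The minimax error is at least of order $(\bar e_\alpha+\bar e_h)(\bar e_\mu+\bar e_h)$.*

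(b) *Let $\tau=h_1$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be arbitrary with $\sum_j\lambda_j\le1$. The functions $\pi,\mu,h_0$ are known, and $\widehat h_1$ is exactly unbiased. Its covariance operator has rank at most $n$ and $j$th eigenvalue at most $\lambda_j$. The minimax error is at least of order $(\sum_j\lambda_j^2)^{1/2}$.*

(c) *Let $\sigma\in(0,1]$ be arbitrary. The functions $\pi,\mu$ are known, $|\widehat h-h|\le\sigma$, and $e_h\le1/n$. For some score map whose $C^s$ norm is bounded independently of $n$ and $\sigma$, the minimax error is at least of order $(\sigma/\log n)^s$.*

Part (a) matches the product term in (3). It also shows that no other estimator is uniformly $\sqrt n$-consistent under the printed conditions of CWZ. Part (c) shows that the exponent $1/(2s)$ in Table 1 cannot be improved.

Part (b) matches $e_h^2$ separately for each spectrum, which identifies the box norm as the right spectral measure of error. For example, the weaker norms $(\sum_j\lambda_j^{p/2})^{1/p}$ with $p>4$ do not suffice. Take $\lceil n^{1-\epsilon}\rceil$ equal eigenvalues with sum $n^{-\epsilon/4}$. For small $\epsilon$, the weaker norm is $o(n^{-1/4})$, whereas the minimax error is at least of order $n^{-1/2+\epsilon/4}$.

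## 5 Two examples

We now verify the conditions for one global and one local learner. Let $g$ be any regression function of Section 3.4, with $|V|\le C_0$.

**Proposition 2.**

(i) *Let $\varphi(x)\in\mathbb R^k$ satisfy $\sup_x\varphi(x)^\top(\mathbb E\varphi\varphi^\top)^{-1}\varphi(x)\le Ck$, where $k\le m^{1-\epsilon}$ for some $\epsilon>0$. Let $a_k$ be the $L_2$ distance from $g$ to the span of $\varphi$. Let $\widehat g$ be the least-squares fit among observations with $D=1$, clipped at $\pm(C_0+1)$. After modification on an event of vanishing probability, for each $p\ge2$,*

$$\|\widehat g-g\|_\square\le C(a_k+k^{1/4}m^{-1/2}),\qquad \|\widehat g-g\|_p^p\le C_p\{a_k^2+(k/m)^{p/2}\}.$$

(ii) *Let $X$ have any density on $[0,1]^3$, and let $g$ be Lipschitz. The one-nearest-neighbor fit among observations with $D=1$, set to zero if there are none, satisfies (2) and $\|\mathbb E\widehat g-g\|_2=O(m^{-1/3})$.*

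In the first example, suppose that $a_k=o(n^{-1/4})$ for each nuisance function. Theorem 1, with (4), then allows $k=o(n^{1-1/s})$. Condition (1) allows only $k=o(n^{1/2})$ when the noise is nondegenerate. Cattaneo, Jansson and Ma (2019) use a jackknife to treat the boundary $k\asymp n^{1/2}$ in two-step estimation.

In the second example, Theorem 2 applies whenever $1/s<\kappa<1/4$. The base learner is inconsistent, and no learner satisfies (1) uniformly over this model.

## 6 Discussion

For smooth working models, efficient inference on the projected ETE curve depends on how strongly the errors of independent fits align. That alignment can be negligible even when each error is far larger than $n^{-1/4}$.

Several limitations remain. First, a learner whose bias dominates its error gains nothing from polarization, and Theorem 3(a) shows that this is unavoidable without further information. Second, the polarization weights grow with $K$ while the training folds shrink. Our results are asymptotic, and we have not evaluated this tradeoff numerically. Third, the lower bounds concern worst-case learners, and part (c) leaves a logarithmic gap.

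## Supplementary material

### A. Proof of Proposition 1

(i) The operator $T_\delta:f\mapsto\langle\delta,f\rangle$ is linear in $\delta$ and satisfies $T_\delta^*T_\delta=\mathcal R_\delta$. By Fubini's theorem,

$$\|\delta\|_\square^4=\iint\mathcal R_\delta^2\,d\mathbb P_X\,d\mathbb P_X=\sum_j\lambda_j^2.$$

Thus $\|\delta\|_\square$ is the Schatten 4-norm of $T_\delta$, and $\|\delta\|_2$ is its Hilbert–Schmidt norm.

(ii) Independence gives $\mathbb E\langle\delta_1,f\delta_2\rangle^2=\iint\mathcal R_{\delta_1}\mathcal R_{\delta_2}\mathcal R_f$ and the pointwise identity $\mathcal R_{f\delta_1}=\mathcal R_f\mathcal R_{\delta_1}$. Use $|\mathcal R_f|\le A^2$ and the Cauchy–Schwarz inequality.

(iii) Let $\xi'$ be an independent copy of $\widehat g-\mathbb E\widehat g$. The Efron–Stein inequality, applied conditionally on $\xi'$, gives

$$\|\widehat g-\mathbb E\widehat g\|_\square^4\le\frac12\sum_{i=1}^m\mathbb E\langle\widehat g-\widehat g^{(i)},\xi'\rangle^2.$$

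Since $\xi'$ is bounded, (2) makes the right side $O(1/m)$. ∎

### B. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Fix $y^*$ and write $\delta^j=y^j-y^*$. Polarization preserves constants. For $1\le k\le K$, it maps $\prod_{i=1}^k(y-y^*)_{a_i}$ to the average of $\prod_{i=1}^k\delta^{j_i}_{a_i}$ over tuples of distinct indices $(j_1,\dots,j_k)$. If $|f(y)|\le C|y-y^*|^p$ on the convex hull of the $y^j$, then $|\mathrm{Pol}\,f|\le C'\sum_j|\delta^j|^p$.*

*Proof.* Let $f=\prod_{i=1}^K\ell_i$ with each $\ell_i$ affine. Then

$$|S|^Kf(\bar y_S)=\sum_{j_1,\dots,j_K\in S}\prod_i\ell_i(y^{j_i}).$$

In the alternating sum over $S$, a tuple has coefficient $\sum_{S\supseteq\{j_1,\dots,j_K\}}(-1)^{K-|S|}$. This equals one for a permutation and zero otherwise. Taking the unused factors $\ell_i$ equal to one proves the first two claims. The last follows from $|\bar y_S-y^*|\le\max_j|\delta^j|$. ∎

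Only finitely many fits are used, so the permitted modifications leave the estimator unchanged with probability tending to one. Fix a fold $l$ and put

$$\epsilon_a=\pi_a(\widehat\alpha_a-\alpha_a),\qquad \zeta=\widehat\mu-\mu,\qquad \delta^j=\widehat h^j-h.$$

The functions $\epsilon,\zeta,\delta^1,\dots,\delta^K$ are bounded and mutually independent. Below, $\mathbb P$ integrates over a new observation with the fits held fixed.

*Step 1: the conditional mean.* Fix $X=x$, suppress $\beta$, and let $G(y)=u(y)\mu(x)-v(y)$. Taking conditional expectations in the definition of $\Omega$ gives

$$
\begin{aligned}
&\mathbb E[\Omega(O;\beta,\widehat\alpha,y,\widehat\mu)\mid X=x,\text{fits}]-G(h)\\
&\quad=\{G(y)-G(h)-\nabla G(y)(y-h)\}-\epsilon_z\zeta u(y)\\
&\qquad-\sum_a\epsilon_a\partial_aG(y)(y_a-h_a)-\zeta\sum_a(1+\epsilon_a)\partial_au(y)(y_a-h_a).
\end{aligned}\tag{5}
$$

The bias $B_l(\beta):=\mathbb P\widehat\Omega_l(\beta)-\Psi(\beta)$ is obtained by polarizing (5) and integrating over $x$.

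*Step 2: the bias at $\beta^*$.* Expand the expression in braces about $y=h(x)$. Its constant and linear terms cancel. It is therefore a polynomial in $y-h$ with terms of degrees $2,\dots,\lceil s\rceil-1$, plus $O(|y-h|^s)$.

Likewise, $\partial_aG(y)(y_a-h_a)$ and $\partial_au(y)(y_a-h_a)$ are polynomials with terms of degrees $1,\dots,\lceil s\rceil-1$, plus $O(|y-h|^s)$. All coefficients are bounded nonrandom functions of $x$. If $u,v$ are polynomials of degree at most $K$, expand to degree $K$ instead. There is then no remainder.

By Lemma 1, each polarized monomial is a product of errors from distinct folds. Retain two of these errors and absorb all other factors into the bounded independent function $f$ of Proposition 1(ii). For the second term of (5), use $f=\mathrm{Pol}\,u$. In expected absolute value, the four terms of (5) then contribute at most constant multiples of

$$e_h^2,\qquad e_\alpha e_\mu,\qquad e_\alpha e_h,\qquad e_\mu e_h,$$

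respectively. The Taylor remainders contribute at most $C\|\widehat h-h\|_s^s$. Hence

$$\mathbb E|B_l(\beta^*)|\le CR_n.\tag{6}$$

*Step 3: sampling error.* Let $F=1+|M|+|Y|$ and $\bar\delta=|\epsilon|+|\zeta|+\sum_j|\delta^j|$. Write $\Omega^*$ for $\Omega$ at the true parameters. Assumption 2(i) and Lemma 1 give

$$|\widehat\Omega_l(\beta^*)-\Omega^*|\le CF\bar\delta(X),\qquad |\widehat\Omega_l(\beta)-\widehat\Omega_l(\beta')|\le CF|\beta-\beta'|.\tag{7}$$

Since $\bar\delta(X)$ is bounded and tends to zero in probability, $\mathbb E[F^2\bar\delta(X)^2]\to0$. Chebyshev's inequality, conditionally on the fits, yields

$$(\mathbb P_l-\mathbb P)\{\widehat\Omega_l(\beta^*)-\Omega^*\}=o_{\mathbb P}(n^{-1/2}).$$

The bracketing maximal inequality for a finite-dimensional Lipschitz class (van der Vaart, 1998, Example 19.7 and Corollary 19.35), again applied conditionally, gives

$$\mathbb E\sup_{\beta\in\mathcal N,\ |\beta-\beta^*|\le t}\big|(\mathbb P_l-\mathbb P)\{\widehat\Omega_l(\beta)-\widehat\Omega_l(\beta^*)\}\big|\le Ct/\sqrt n.$$

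*Step 4: solving the equation.* The functions $u_\beta$, $\nabla u_\beta$ and $\nabla v_\beta$ are Lipschitz in $\beta$. Writing $G(y)-G(h)$ in (5) as an integral of its gradient therefore gives

$$|B_l(\beta)-B_l(\beta^*)|\le C|\beta-\beta^*|\int\bar\delta\,d\mathbb P_X.$$

Together with (6) and Step 3, this implies $\sup_{\mathcal N}|\widehat\Psi-\Psi|=o_{\mathbb P}(1)$. Every sequence of roots in $\mathcal N$ is thus consistent. The same bounds show that, for any $t_n\to0$ and uniformly over $|\beta-\beta^*|\le t_n$,

$$\widehat\Psi(\beta)=\frac1n\sum_i\Omega^*(O_i)-H(\beta-\beta^*)+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2}+|\beta-\beta^*|).\tag{8}$$

Consistency and boundedness of the fits imply $R_n\to0$. Choose $t_n\to0$ with $t_n/(n^{-1/2}+R_n)\to\infty$. With probability tending to one, the continuous map $\beta\mapsto\beta+H^{-1}\widehat\Psi(\beta)$ sends the $t_n$-ball about $\beta^*$ into itself. Brouwer's theorem gives a root. Evaluating (8) at $\widehat\beta$ gives first $\widehat\beta-\beta^*=O_{\mathbb P}(n^{-1/2}+R_n)$ and then the stated expansion.

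Finally, (7) gives $\mathbb P_l|\widehat\Omega_l(\widehat\beta)-\Omega^*|^2=o_{\mathbb P}(1)$. The summand of $\widehat H$ is Lipschitz in $(h,\mu,\beta)$, so $\widehat H\to H$ in probability. Consistency of $\widehat\Sigma$ follows from the law of large numbers. Corollary 1 follows by stacking the expansions for the two arms and applying the delta method. ∎

### C. Proof of Theorem 2

*Inverse probabilities.* Expand $\phi$ in (4) about $\pi_a(x)$ to degree $K$. Lemma 1 and Proposition 1 give

$$\|\widehat\alpha_a-\alpha_a\|_\square\le C\big(\|\widehat\pi_a-\pi_a\|_\square+\|\widehat\pi_a-\pi_a\|_{2K+2}^{K+1}\big).\tag{9}$$

Lemma 1 also gives $\|\widehat\alpha_a-\alpha_a\|_2\le C\|\widehat\pi_a-\pi_a\|_2$. Since $2K+2\ge s$, it suffices to show that each stacked regression error $\delta$ satisfies

$$\|\delta\|_\square=o(n^{-1/4}),\qquad \|\delta\|_p^p=o(n^{-1/2})\quad\text{for every fixed }p\ge s.\tag{10}$$

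*Averaging.* Write $\bar g_j-g=b_j+\xi_j$, where $b_j$ is nonrandom and $\xi_j$ is centered. Define $\xi_j'$ and $\xi_j''$ similarly, and let a subscript $w$ denote a weighted sum. Put $\rho=(Nn)^{-1/4}$. Averaging divides the covariance operator by $N$. Condition (i) and Hoeffding's inequality therefore give

$$\|\xi_j\|_\square\le C\rho,\qquad \|\xi_j\|_p\le C_pN^{-1/2}.\tag{11}$$

*Choosing the weights.* Let $\mathbb P_v$ be the average over the validation sample, whose size is of order $n$, and put $\varepsilon=V-g(X)$. Since $\sum_jw_j=1$, the criterion equals

$$\mathbb P_v[D\varepsilon^2]+\mathbb P[Db_w^2]+\sum_jw_j\Lambda_j(b_w)+\sum_{j,k}w_jw_k\Gamma_{jk},$$

where

$$
\begin{aligned}
\Lambda_j(f)&=(\mathbb P_v-\mathbb P)[Dfb_j]+\mathbb P_v[Df(\xi_j+\xi_j'-2\varepsilon)],\\
\Gamma_{jk}&=\mathbb P_v[D\{\xi_j\xi_k'-\varepsilon(\xi_j+\xi_k')\}].
\end{aligned}
$$

Condition on the fits. The conditional means are controlled by Proposition 1(ii) and $\mathbb E[D\varepsilon\mid X]=0$. The conditional variances are controlled by the boundedness assumptions. Using (11), for nonrandom $f$ we obtain

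$$\mathbb E\Lambda_j(f)^2\le C(\rho^2+n^{-1})\|f\|_2^2\le C\rho^2\|f\|_2^2,\qquad \mathbb E\Gamma_{jk}^2\le C\{\rho^4+(Nn)^{-1}\}\le C\rho^4.$$

Let $\bar\Lambda$ be the largest norm of the functionals $\Lambda_j$ on $\mathrm{span}(b_1,\dots,b_J)$, and let $\bar\Gamma=\max_{j,k}|\Gamma_{jk}|$. Summing over $j$ and over an orthonormal basis gives $\mathbb E\bar\Lambda^2\le CJ^2\rho^2$. Summing over $(j,k)$ gives $\mathbb E\bar\Gamma\le CJ\rho^2$.

Put $A(w)=\langle b_w,b_w\rangle^{1/2}$, and let $w^*$ attain the minimum in (ii). Comparing the criterion at $\widehat w$ and $w^*$ gives

$$c_\pi A(\widehat w)^2\le A(w^*)^2+B\bar\Lambda\{A(\widehat w)+A(w^*)\}+2B^2\bar\Gamma.$$

Consequently,

$$\|b_{\widehat w}\|_2^2=\mathbb EA(\widehat w)^2\le C\{A(w^*)^2+J^2\rho^2\}=o(n^{-1/2}).$$

*The final fit.* Its error is $\delta=b_{\widehat w}+\xi''_{\widehat w}$, and $\xi''$ is independent of $\widehat w$. For each fixed $w$, the bounds (11) hold for $\xi''_w$ up to the factor $B$. They also hold for $\xi''_{\widehat w}$, because its covariance operator and its moments are mixtures of those for fixed weights. Since $b_{\widehat w}$ is bounded,

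$$\|\delta\|_\square\le\|b_{\widehat w}\|_2+C\rho,\qquad \|\delta\|_p^p\le C_p(\|b_{\widehat w}\|_2^2+N^{-p/2}).$$

As $\kappa s>1$, this proves (10). ∎

### D. Proof of Theorem 3

Part (a) uses random-sign mixtures as in Balakrishnan, Kennedy and Wasserman (2023). Part (c) uses moment matching as in Lepski, Nemirovski and Spokoiny (1999).

Let $X=(X_1,X_2,W)$ have independent components. Here $X_1$ is a random sign, $X_2$ is uniform on $[0,1]$, and $W$ is a discrete covariate on which no nuisance function depends. Given $X$ and $Z=a$, let $(M,Y)\in\{-1,1\}^2$ have mass function

$$(1+Mh_a+Y\mu_a)/4.$$

Unless changed below, $\pi_1=1/2$, $h_1=\mu_1=X_1/8$, $h_0=\mu_0=0$ and $W=0$. We call this the baseline.

Given a partition of $[0,1]$ into small intervals, called cells, let $\chi(X_2)$ equal $\omega_i$ on the left half of cell $i$ and $-\omega_i$ on its right half. The $\omega_i$ receive an independent random-sign prior. If every cell has length at most $1/Q$, the $n$ observations occupy distinct cells with probability at least $1-n^2/Q$. On this event, their values of $\chi$ are independent random signs under the prior, given their values of $X_2$. We take $Q$ as large as needed.

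*Part (a).* The learners ignore the data and output the baseline functions. Use $Q$ equal cells, put $(t_1,t_2,t_3)=(-\bar e_\alpha,\bar e_h,-\bar e_\mu)/8$, and consider

$$\pi_1=\frac{1+t_1\chi}2,\qquad h_1=\frac{X_1}8\{1+t_2(\chi-t_1)\},\qquad \mu_1=\frac{X_1}8\{1+t_3(\chi-t_1)\}.$$

These functions satisfy the error bounds. Averaging $(\pi_1,\pi_1h_1,\pi_1\mu_1)$ over $\chi=\pm1$ returns its baseline value, and the likelihood of an observation is affine in this vector. Thus the mixture of the $n$-sample laws is within $n^2/Q$ of the baseline in total variation.

The baseline slope is one. For every $\omega$, the alternative slope is $\mathbb E[h_1\mu_1]/\mathbb Eh_1^2$, which differs from one by

$$\frac{(t_3-t_2)\{t_2-t_1(1-t_1t_2)\}}{(1-t_1t_2)^2+t_2^2}.$$

The absolute value is at least $(\bar e_\alpha+\bar e_h)(\bar e_\mu+\bar e_h)/128$. Le Cam's testing inequality completes the proof.

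*Part (b).* We may assume that $\lambda=\sum_j\lambda_j>0$. Divide $[0,1]$ into intervals $I_j$ of lengths $\lambda_j/\lambda$, and divide each into $Q$ equal cells. Put $\varrho=1-(1-1/n)^m$, which is bounded below in terms of $L$. Give $\theta_1,\dots,\theta_n$ an independent Bernoulli$(1/2)$ prior, and set

$$f_j=\frac{\varrho\sqrt\lambda}8\,\theta_j\chi\,\mathbb I(X_2\in I_j),\qquad h_1=\frac{X_1}8+\sum_jf_j.$$

Let $W$ be uniform over $n$ records, where record $j$ lists $j$, $\theta_j$ and the signs on $I_j$. Let $A_j$ indicate that record $j$ appears in the training sample. The learner

$$\widehat h_1=\frac{X_1}8+\sum_j\frac{A_j}\varrho f_j$$

is computable from that sample, bounded by $1/4$, and unbiased.

The $A_j$ are exchangeable. They are nonpositively correlated because $(1-2/n)^m\le(1-1/n)^{2m}$. The covariance matrix of $(A_j/\varrho)_j$ is therefore at most $2/\varrho$ times the identity. Hence the covariance operator of $\widehat h_1$ is at most $(2/\varrho)\sum_jf_j\otimes f_j$. The $f_j$ are orthogonal with squared norms at most $\varrho^2\lambda_j/64$, which gives the eigenvalue bounds.

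The slope equals $(1+\varrho^2S)^{-1}$, where $S=\sum_j\lambda_j\theta_j\in[0,1]$. This map is bi-Lipschitz, so it suffices to bound the error in estimating $S$.

Let $U$ be the set of records absent from all $n$ observations, and put $\nu^2=\sum_{j\in U}\lambda_j^2$. Each record is absent with probability $(1-1/n)^n\ge1/4$. Since $\nu^2\le\sum_j\lambda_j^2$, it follows that $\nu^2\ge\sum_j\lambda_j^2/8$ with probability at least $1/7$.

Suppose that the observations occupy distinct cells. For $j\in U$, integrating out the signs on $I_j$ removes $\theta_j$ from the likelihood. The posterior law of $S$ is then that of a known constant plus $T=\frac12\sum_{j\in U}\lambda_j\varsigma_j$, with independent random signs $\varsigma_j$.

Now $\mathbb ET^2=\nu^2/4$ and $\mathbb ET^4\le3(\mathbb ET^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|T|\ge\nu/4)\ge3/16$. By symmetry, $\mathbb P(|T-t|\ge\nu/4)\ge3/32$ for every $t$. Thus every estimator of $S$ errs by at least $c(\sum_j\lambda_j^2)^{1/2}$ with prior-averaged probability at least $(3/32)(1/7-n^2/Q)$.

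*Part (c).* Put $p=4\log n/m$, $\ell=\lceil10np\rceil+2$ and $\Delta=\sigma/(4\ell)$. For large $n$, we have $p\le1$ and $\ell\le C\log n$. Fix a smooth periodic function $\phi_0$ with $\phi_0(j)=(-1)^j$ at integers, and take

$$r(y)=y_1+\Delta^s\phi_0(y_0/\Delta).$$

Its $C^s$ norm is bounded independently of $\Delta$.

Use $Q$ equal cells and set $h_0=\Delta\theta_i$ on cell $i$. Under the first prior, the $\theta_i$ are independent Binomial$(\ell,1/2)$ variables conditioned to be even. Under the second, they are conditioned to be odd. The score is $X_1/8+\Delta^s$ or $X_1/8-\Delta^s$, respectively, so the intercepts differ by $2\Delta^s$. The two laws of $\theta_i$ have the same moments through degree $\ell-1$, because

$$\sum_{j=0}^\ell(-1)^j\binom\ell j j^k=0\qquad(0\le k<\ell).$$

With probability $1-p$, let $W$ be empty. Otherwise, let it be a vector of independent Bernoulli$(\theta_i/\ell)$ variables $W_i$, one for each cell. Using the first nonempty record in its training sample, the learner outputs $\widehat h_0=\sigma W_i/4$ on cell $i$. It outputs zero if there is no such record, and it always outputs $\widehat h_1=X_1/8$.

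The error is bounded by $\sigma$. The probability of having no record is at most $n^{-4}$. Given that there is a record, the errors on different cells are independent and centered. The triangle inequality therefore gives $e_h\le n^{-2}+Q^{-1/4}\le1/n$ for large $Q$.

By Markov's inequality, the full sample has at most $\ell-2$ nonempty records with probability at least $0.9$. Condition on their positions and on all values of $(X_1,X_2,Z)$, whose joint law does not depend on $\theta$. If there are at most $\ell-2$ records and the observations occupy distinct cells, the likelihood is a product over cells of polynomials in $\theta_i$ of degree at most $\ell-1$. The two mixtures then agree. Their total variation distance is thus at most $0.1+n^2/Q$, and Le Cam's inequality applies. ∎

### E. Proof of Proposition 2

(i) Least squares is invariant to a change of basis, so assume that $\mathbb E\varphi\varphi^\top=I$. Let $\widehat G$ be the training average of $D\varphi\varphi^\top$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

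$$\mathbb P\{\lambda_{\min}(\widehat G)<c_\pi/2\}\le k\exp(-cm/k)\to0.$$

On this exceptional event, replace the fit by $g$ and set all errors below to zero.

Write the unclipped error as $b+\xi$, where $b$ is the error of the fit to the noiseless responses $g(X_i)$. Empirical projection contracts the empirical norm, so the eigenvalue bound gives $\|b\|_2\le Ca_k$.

Given the design, the coefficient vector of $\xi$ is centered with covariance at most $CI/m$. Hence $\mathcal R_\xi$ has rank at most $k$ and eigenvalues at most $C/m$, so $\|\xi\|_\square\le Ck^{1/4}m^{-1/2}$. Also, $\xi(x)$ is conditionally a weighted sum of independent bounded centered variables whose squared weights sum to at most $Ck/m$. Thus $\|\xi\|_p\le C_p(k/m)^{1/2}$ for every $p$.

Clipping is 1-Lipschitz, so the clipped error $\delta$ satisfies

$$|\delta-\xi|\le|b|+|\xi|\,\mathbb I(|\xi|>1),\qquad |\delta|\le\min(C,|b|+|\xi|).$$

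A sufficiently high moment bounds the $L_2$ norm of the indicator term by $C/m$. Both claims follow.

(ii) We use the cone argument of Stone (1977). Replacing an observation changes the fit only on the Voronoi cells of the old and new points, taken among observations with $D=1$. Cover $\mathbb R^3$ by finitely many cones of angular diameter below $60^\circ$, with vertex at one of these points.

Within a cone, the cell contains no location farther from the vertex than the nearest other training point in that cone with $D=1$. Its mass there exceeds $t$ with probability at most $(1-c_\pi t)^{m-1}$. The expected squared mass of the cell is therefore $O(m^{-2})$, which proves (2).

Let $\Delta$ be the distance from a new $X$ to its nearest training point with $D=1$, with $\Delta=2$ if there is none. For $t<2$, partition $[0,1]^3$ into $O(t^{-3})$ sets of diameter at most $t$ and masses $p_j$. Then

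$$\mathbb P(\Delta>t)\le\sum_jp_j(1-c_\pi p_j)^m\le C/(mt^3).$$

Since $g$ is Lipschitz, $\|\mathbb E\widehat g-g\|_2^2\le C\,\mathbb E\Delta^2=O(m^{-2/3})$. ∎
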